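# SGD Recovers Two-layer ReLU Networks with Identity Mapping from Nearly d² Non-Gaussian Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Yuan proved that stochastic gradient descent (SGD) recovers a two-layer ReLU network with an identity mapping when the teacher and the initial weights lie in a spectral-norm ball of constant radius. Their theorem assumes Gaussian inputs and nearly exact gradients, and gives squared error $O(d^3\log T/T)$ after $T$ steps.

We remove both assumptions and keep a radius independent of the dimension $d$. The inputs may have independent symmetric coordinates with any smooth densities satisfying a Poincaré inequality, and may also be mildly correlated. SGD uses one sample per step. It converges linearly, reaching error $\varepsilon$ from $O(d^2\log^3 d\,\log(d/\varepsilon))$ samples. With label noise of size $\nu$, its squared error after $n$ samples is $\tilde O(\nu^2d^2/n)$. We give lower bounds that match up to logarithmic factors. The main step is a spectral-norm linearization of the population gradient that does not rely on a closed form.

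## 1 Introduction

Most proofs that gradient methods recover a network with many ReLU units assume Gaussian inputs. Rotation invariance then makes the gradient an explicit function of the angles between weight vectors. For other distributions no such formula is available, and much less is known.

In this paper we revisit the model of Li and Yuan [1],
$$f(\tilde x,W)=\|\mathrm{ReLU}((I+W)^\top \tilde x)\|_1,\qquad W\in\mathbb R^{d\times d},$$
trained with the square loss against a teacher $W^*$. They showed that SGD converges to $W^*$ if $W_0$ and $W^*$ have spectral norm below a small constant. Each of the $d$ neurons may therefore start at a constant angle from its target, and $\|W_0-W^*\|_F$ may be of order $\sqrt d$.

Their theorem has two restrictions that we address. First, the input is Gaussian. They point out that nearly isotropic Gaussians and rotation invariant laws can be handled too, and suggest that further cases are possible when the expected gradient can be computed explicitly. Second, the gradient noise must have Frobenius norm below a small constant. At distance $\sqrt d$ from the teacher, a one-sample gradient has norm of order at least $d^{3/2}$, so this calls for batches of at least order $d^3$.

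We prove convergence for a nonparametric class of inputs, with one sample per step and a nearly optimal number of samples in total. The table compares guarantees at width $d$ without label noise.

| | Inputs | Initial distance | Guarantee |
|---|---|---|---|
| Li and Yuan [1] | Gaussian | constant, spectral | $\tilde O(d^3/\varepsilon^2)$ nearly exact gradient steps |
| Zhang et al. [2] | Gaussian | $O(d^{-2})$, Frobenius | linear rate to a statistical error, using over $d^{10}$ samples |
| This paper | Assumption 2.1 | constant, spectral | $\tilde O(d^2\log(1/\varepsilon))$ samples and steps |

To our knowledge, this is the first recovery theorem for SGD on this model with general product inputs, and the sample bound is new even for Gaussians.

### Related Work

**Gaussian inputs.** The closed form of the gradient is due to Tian [3]. Local recovery is studied in [2, 4, 5], and with over-parameterization in [6]. These papers allow more general teachers than ours, but start much closer to them. Spurious local minima exist even for orthonormal teachers [7]. Recent analyses of online SGD at large width [8, 9] also assume Gaussian inputs.

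**Other inputs.** A single neuron can be learned under broad assumptions [10]. Young [11] treats one smooth neuron under product laws. Gheissari and Jagannath [12] prove universality of the scaling limits of SGD over product laws, for finitely many delocalized directions. Here there are $d$ directions, each near a coordinate axis, and the dynamics depend on the input law. Gaussian mixtures with tensor initialization are considered in [13].

**Techniques.** We take from [1] the two phases, the potential $g$, the auxiliary vector $s$, and the plan of combining a spectral-norm approximation of the gradient with one point convexity. Our Lemma B.3 extends their Lemma C.1, by a different proof. Applying the Poincaré inequality twice is in the spirit of Chatterjee [14]. The coordinatewise projections and the semigroup covariance identity that we use are standard. So are learning-rate warm-up [15] and the linear convergence of SGD when its noise vanishes at the optimum [16].

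## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for random $X$. The all-ones vector is $u$. The diagonal and off-diagonal parts of a matrix are $\mathrm{Diag}$ and $\mathrm{Off}$.

**Assumption 2.1.** *Fix $K\ge1$. The input is $\tilde x=Sx$, where $S$ is a fixed matrix and $x\in\mathbb R^d$ has independent coordinates. Each $x_k$ has variance one and an even $C^3$ density $p_k$ such that*

1. *$|p_k^{(r)}(t)|\le K(1+|t|)^{-10}$ for $r=0,1,2,3$;*
2. *$\mathrm{Var}\,q(x_k)\le K\,\mathbb E\,q'(x_k)^2$ for all locally Lipschitz $q$.*

*The label is $f(\tilde x,W^*)+\zeta$. The noise $\zeta$ is centered, independent of $x$, and satisfies $\|\zeta\|_q\le q\nu$ for all $q\geq 1$, where $\nu\le K$.*

After standardization, this covers Gaussian and logistic laws, symmetric finite Gaussian mixtures, and any bounded symmetric variable plus independent Gaussian noise. The coordinates may have different laws. The algorithm knows neither these laws nor $S$.

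SGD draws a fresh sample at each step and sets
$$W_{t+1}=W_t-4\eta_t\big(f(\tilde x_t,W_t)-f(\tilde x_t,W^*)-\zeta_t\big)\,\tilde x_t\,\mathbb 1\{(I+W_t)^\top\tilde x_t>0\}^\top .$$
The factor 4 is only a normalization. Put
$$V=S^\top(I+W),\qquad U=S^\top(I+W^*),\qquad H=V-U,\qquad \Sigma=S^\top S.$$
Let $v_i$ be the columns of $V$. Define $F_V=\sum_i|v_i\cdot x|$, $\sigma_V=\mathrm{sign}(V^\top x)$ and $Z=F_V-F_U$.

**Definition 2.2.** *The potential is $g=\mathbb EZ$. We also set*
$$s=Hu,\qquad J=\mathbb E[x\sigma_V^\top],\qquad \Gamma=\mathbb E[(Z-g)\,x\sigma_V^\top].$$

Since $2\,\mathrm{ReLU}(t)=t+|t|$, the update becomes
$$V_{t+1}=V_t-\eta_t\Sigma\hat G_t,\qquad \hat G=R\,x(u+\sigma_V)^\top,\qquad R=s\cdot x+Z-2\zeta .$$
As functions of $x$, $Z$ is even and $\sigma_V$ is odd. Hence
$$G:=\mathbb E\hat G=su^\top+gJ+\Gamma. \tag{1}$$

Let $m_k=\mathbb E|x_k|$ and $M=\mathrm{diag}(m_1,\dots,m_d)$. Because the densities are bounded, there is $\lambda=\lambda(K)>0$ with $m_k\ge\lambda$ and $1-m_k^2=\mathrm{Var}|x_k|\ge\lambda$. Define the linear map
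$$\mathcal LH=H+MH^\top M-2M^2\,\mathrm{Diag}(H).$$

Constants $c,C$ and those in $O(\cdot)$ depend only on $K$. For matrices, $O(\cdot)$ refers to the spectral norm. We work in the ball $\mathcal B=\{V:\|V-I\|\le\gamma\}$, where $\gamma$ is chosen small after these constants.

## 3 Main Theorem

**Theorem 3.1** (Main Theorem). *For every $K$ there are positive constants $\gamma_0,c_0,c_1,c,C$ with the following property. Let $d\ge2$, let Assumption 2.1 hold, and suppose*
$$\|W_0\|,\ \|W^*\|,\ \|S-I\|\le\gamma_0,\qquad 0<\eta\le \frac{c_0}{d^2\log^3d}.$$
*Use $\eta_t=\eta/d$ for the first $T_1=\lceil \log d/(c_1\eta)\rceil$ steps (Phase I) and $\eta_t=\eta$ afterwards (Phase II).*

*(a) If $\nu=0$, then with probability at least $1-d^{-10}$,*
$$\|W_{T_1+t}-W^*\|_F^2\le d^{12}e^{-c\eta t}\quad\text{for all }t\ge0 .$$

*(b) In general, for each $t\geq0$ there is an event $\mathcal E$ of probability at least $1-(T_1+t)\eta^{10}$ such that*
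$$\mathbb E\big[\|W_{T_1+t}-W^*\|_F^2\,\mathbb 1_{\mathcal E}\big]\le d\,e^{-c\eta t}+C\eta\nu^2d^2 .$$

**Remarks.** With the largest permitted $\eta$, part (a) gives $\|W-W^*\|_F\le\varepsilon$ from $O(d^2\log^3d\,\log(d/\varepsilon))$ samples. Zero initialization is allowed. Gaussian initialization with standard deviation $\gamma_0/(3\sqrt d)$ meets the hypothesis with high probability.

For noisy labels, take $\eta=C'\log n/n$ and $n\ge C''d^2\log^4d$, with $C'$ and then $C''$ large. Let $\widehat W$ be the Frobenius projection of $W_n$ onto $\{\|W\|\le\gamma_0\}$. Projection does not increase the error, and caps its square at $d$. Part (b) therefore gives
$$\mathbb E\|\widehat W-W^*\|_F^2=O(\nu^2d^2\log n/n)+n^{-5}.$$

The main theorem follows from two statements, proved in Appendices C and D under its hypotheses. We set $\gamma_0=\gamma^2$, choose $c_0$ last, and write $\pi_t=\prod_{k<t}(1-c_1d\eta_k)$.

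**Theorem 3.2** (Phase I). *For each $T$, with probability at least $1-T\eta^{10}$, all $t\le T$ satisfy*
$$V_t\in\mathcal B,\qquad |g_t|\le\gamma(1+d\pi_t). \tag{2}$$
*In particular, since $d\pi_{T_1}\le1$, the iterates with $T_1\le t\le T$ lie in $\mathcal R=\{V\in\mathcal B:|g|\le2\gamma\}$.*

**Theorem 3.3** (Phase II). *If $V_t\in\mathcal R$ and $\eta_t=\eta$, then*
$$\mathbb E\big[\|W_{t+1}-W^*\|_F^2\mid W_t\big]\le(1-c\eta)\|W_t-W^*\|_F^2+C\eta^2\nu^2d^2 .$$

*Proof of Theorem 3.1.* Let $\mathcal E_k$ be the event that (2) holds up to time $k$. These events decrease in $k$, and $\|W_{T_1}-W^*\|_F^2\le d$ on $\mathcal E_{T_1}$. Multiplying Theorem 3.3 by $\mathbb 1_{\mathcal E_k}$ and iterating proves (b).

For (a), condition on a history in $\mathcal E_{T_1}$. The process $e^{c\eta t}\|W_{T_1+t}-W^*\|_F^2$, stopped at the first exit from $\mathcal R$, is a nonnegative supermartingale starting below $d$. It ever exceeds $d^{12}$ with probability at most $d^{-11}$.

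Let $t_2$ be the least integer with $d^{12}e^{-c\eta t_2}\le\gamma^2/(16d)$. For small $c_0$, Theorem 3.2 excludes an exit at $t\le t_2$, except with probability $d^{-10}/2$. At a later exit, the bound on the stopped process would give $\|H\|_F\le\gamma/(2\sqrt d)$. But $\|U-I\|\le3\gamma^2$ and $|g|\le\sqrt d\|H\|_F$, so such a point lies in $\mathcal R$. Hence no exit occurs. □

The next statement, proved in Appendix H, shows that both bounds are optimal up to logarithms, the noiseless one at inverse-polynomial accuracy.

**Proposition 3.4.** *Let Assumption 2.1 hold with $S=I$. There is $c'=c'(K,\gamma_0)>0$ such that every estimator $\widehat W$ based on $n$ samples satisfies the following.*

*(a) If $\nu=0$ and $n<d^2$, some $W^*$ with $\|W^*\|\le\gamma_0$ has $\Pr(\|\widehat W-W^*\|_F\ge c'd^{-5})\ge1/3$.*

*(b) If $\zeta\sim\mathcal N(0,\nu^2)$, some $W^*$ with $\|W^*\|\le\gamma_0$ has $\mathbb E\|\widehat W-W^*\|_F^2\ge c'\min(d,\nu^2d^2/n)$.*

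## 4 Overview of the Proofs

**General Picture.** The first two terms of (1) drive $s$ and $g$ down at a rate of order $d$. Once $g$ is small, the loss is one point strongly convex in $\mathcal B$, meaning that $\langle G,H\rangle\ge c\|H\|_F^2$. This controls only the Frobenius norm. Most of the work lies in showing that the iterates remain in the spectral ball.

**Technical difficulty: the gradient.** We prove $\Gamma=\mathcal LH+O(\gamma^2)$. For unit vectors $a,b$, the number $a^\top\Gamma b$ is the third joint cumulant of $Z$, $a\cdot x$ and $b\cdot\sigma_V$. Hölder's inequality loses a factor $\sqrt d$, and the discontinuity of $\sigma_V$ prevents direct use of the Poincaré inequality. For each pair of neurons $(i,j)$, we integrate out their own coordinates $x_i,x_j$. Thanks to the identity mapping, this smooths both activations. The error is quadratic in two matrix entries, so it can be summed over all pairs.

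**Technical difficulty: the noise.** Over $1/\eta$ steps the accumulated noise can be large in Frobenius norm, so we bound it in spectral norm with a matrix martingale inequality. At the start, $g$ may be of order $d$, whereas later the residual is $O(\sqrt d)$. The smaller step of Phase I compensates for this, at the cost of only a constant factor in the total number of samples.

## 5 Discussions

Some regularity of the input is necessary. Let $\Pi$ be the permutation matrix of a 3-cycle. On $\{\pm1\}^d$, the teachers $0$ and $a(\Pi-\Pi^\top)$ compute the same function whenever $|a|<1/2$.

Some bound on the radius is also necessary. The matrices $(I+\Pi)/2$ and $(I+\Pi^\top)/2$ have the same columns in different orders, and both are at distance $\sqrt3/2$ from $I$.

Our radius is a small constant that we have not computed, and we do not claim that it exceeds that of [1]. Skewed inputs, densities with jumps, and the removal of the logarithms remain open.

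## References

[1] Y. Li, Y. Yuan. Convergence analysis of two-layer neural networks with ReLU activation. arXiv:1705.09886.

[2] X. Zhang, Y. Yu, L. Wang, Q. Gu. Learning one-hidden-layer ReLU networks via gradient descent. arXiv:1806.07808.

[3] Y. Tian. An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. arXiv:1703.00560.

[4] K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML 2017.

[5] S. Oymak. Learning compact neural networks with regularization. arXiv:1802.01223.

[6] M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. arXiv:2102.02410.

[7] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML 2018.

[8] Y. Ren, E. Nichani, D. Wu, J. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.

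[9] S. Zhou, J. Barbier, S. Goldt. Mesoscopic learning dynamics of extensive-width neural networks. arXiv:2610.23779.

[10] G. Yehudai, O. Shamir. Learning a single neuron with gradient methods. arXiv:2001.05205.

[11] R. Young. When does SGD learn a single neuron beyond Gaussian inputs? arXiv:2612.11027.

[12] R. Gheissari, A. Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. 2026.

[13] H. Li, S. Zhang, M. Wang. Learning and generalization of one-hidden-layer neural networks, going beyond standard Gaussian data. arXiv:2207.03615.

[14] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. Probab. Theory Related Fields, 2009.

[15] P. Goyal et al. Accurate, large minibatch SGD: training ImageNet in 1 hour. 2017.

[16] M. Schmidt, N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. 2013.

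[17] J. Tropp. Freedman's inequality for matrix martingales. arXiv:1101.3039.

[18] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

## A Flowchart of the proofs

The proofs are arranged top-down. Appendix B states three lemmas about the gradient. Appendices C and D deduce Theorems 3.2 and 3.3 from them. Appendix E collects standard facts, cited as (E1)–(E5). Appendix F proves a cumulant bound, which Appendix G uses to prove the lemmas of Appendix B. The lower bounds in Appendix H are independent of the rest.

## B Approximating the Gradient

Throughout, $U,V\in\mathcal B$.

**Lemma B.1.** *For every vector $b$ and matrix $N$,*
$$\mathrm{Var}\big((b+N^\top x)\cdot(\sigma_V-\sigma_I)\big)\le C\gamma\,(|b|^2+\|N\|_F^2).$$

**Lemma B.2.**

1. *$\mathbb E(b\cdot\sigma_V)^2\le C|b|^2$, $\|J\|\le C$ and $\|J\|_F^2\ge cd$.*
2. *$\mathrm{Var}\,Z\le C\|H\|_F^2$, $\|\Gamma\|_F\le C\|H\|_F$ and $\langle\Gamma,H\rangle\ge\frac\lambda2\|H\|_F^2$.*
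3. *$\mathbb EF_{V+\Delta}-\mathbb EF_V=\langle J,\Delta\rangle+O(\|\Delta\|_F^2)$ for every matrix $\Delta$.*

Part 3 with $\Delta=-H$ gives $\langle J,H\rangle=g+O(\|H\|_F^2)$. Together with (1) and part 2, this yields
$$\langle G,H\rangle\ge|s|^2+g^2+\big(\tfrac\lambda2-C|g|\big)\|H\|_F^2. \tag{3}$$
By part 1, we can fix $c_1$ so that $c_1d\le\langle J,\Sigma J\rangle\le Cd$ on $\mathcal B$.

**Lemma B.3.** *$\|\Gamma-\mathcal LH\|\le C\gamma^2$.*

## C Phase I: The Potential and the Spectral Norm

Let $\tau$ be the first time at which (2) fails. Put
$$\ell=\log(1/\eta),\qquad \delta=\eta d(d+\ell^2)\ell^3 .$$
Since $\eta\ell^3$ is increasing for small $\eta$, the step size condition gives $\eta d^2\ell^3\le Cc_0\log^3(1/c_0)$. Also $\eta d\ell^5=\sqrt{\eta d^2}\sqrt\eta\,\ell^5\le C\sqrt{c_0}$. So $c_0$ can be chosen to make $\delta$ as small as we wish relative to $\gamma^8$, uniformly in $d$.

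Let $P=I-uu^\top/d$. We follow the noise through four predictable linear maps $\Lambda_t$, each with a rate $\kappa$:

| Quantity | $\Lambda_t(X)$ | $\kappa$ |
|---|---|---|
| $\lVert W_t-W^*\rVert_F^2/d$ | $2\langle X,H_t\rangle/d$ | $1$ |
| $s_t/\sqrt d$ | $\Sigma Xu/\sqrt d$ | $d$ |
| $g_t$ | $\langle \Sigma J_t,X\rangle$ | $d$ |
| $H_tP$ | $\Sigma XP$ | $1$ |

For each of them, set $N_0=0$ and
$$N_{t+1}=(1-\kappa\eta_t)N_t+\eta_t\Lambda_t(\hat G_t-G_t)\mathbb 1_{t<\tau}.$$

**Lemma C.1.** *With probability at least $1-T\eta^{10}$, all four processes satisfy $\|N_t\|\le\gamma^4$ for $t\le T$, and $\eta_t\|\hat G_t\|_F^2\le\gamma^4d$ for $t<\min(T,\tau)$.*

*Proof.* Condition on the past at a time $t<\tau$. The function $s\cdot x+Z$ is $C\sqrt d$-Lipschitz with mean $g_t$. By (2), $|g_t|\le d$ in Phase I and $|g_t|\le1$ in Phase II. So (E2) gives, in both phases,
$$\sqrt{\eta_t}\,\|R_t\|_q\le Cq\sqrt{\eta d},\qquad \|x_t\|_q\le\sqrt d+Cq. \tag{4}$$
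For a suitable $C$, the event
$$\mathcal G_t=\{\eta_tR_t^2\le C\eta d\ell^2,\ \ |x_t|^2\le C(d+\ell^2)\}$$
therefore has conditional probability at least $1-\eta^{20}$. On it,
$$\eta_t\|\hat G_t\|_F^2\le4d\,\eta_tR_t^2|x_t|^2\le C\delta d/\ell\le\gamma^4d .$$

Put $X_t=\eta_t\Lambda_t(\hat G_t)\mathbb 1_{\mathcal G_t}\mathbb 1_{t<\tau}$. All four maps satisfy $\|\Lambda_t(\hat G_t)\|\le C\sqrt d\,|R_t||x_t|$, and the first satisfies this with an extra factor $1/d$. Since $\eta d\le\delta/\ell^3$, we get $\|X_t\|\le C\delta/\ell^2$.

For the first three maps, (4) gives $\mathbb E\|X_t\|^2\le C\kappa\eta_t\,\eta d^2$. For the fourth, $\hat GP=Rx\sigma_V^\top P$. For unit vectors $a,b$, (4) and Lemma B.2(1) give
$$\mathbb E|X_t^\top a|^2\le\eta_t^2d\,\mathbb E[R_t^2(a\cdot\Sigma x_t)^2]\le C\eta_t\,\eta d^2,$$
$$\mathbb E|X_tb|^2\le C\eta_t\,\eta d\ell^2(d+\ell^2)\,\mathbb E(\sigma_V\cdot Pb)^2\le C\eta_t\delta/\ell .$$
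Thus in every case both conditional second moment matrices have norm at most $C\kappa\eta_t\delta/\ell$. Centering can only decrease them.

Fix $t$. The weights $\omega_k=\prod_{k<r<t}(1-\kappa\eta_r)\le1$ are deterministic and satisfy $\sum_{k<t}\kappa\eta_k\omega_k\le1$. By (E5), the $\omega_k$-weighted sum of the conditionally centered $X_k$ exceeds $\gamma^4/2$ in norm with probability at most
$$2d\exp(-c\gamma^8\ell/\delta)\le\eta^{20}.$$
The norm of $\Lambda_k(\hat G_k)$ has second moment $O(d^4)$. By Cauchy–Schwarz, truncation therefore changes the weighted sum of conditional means by at most $Cd^2\eta^{10}\le\gamma^4/2$. A union bound over times and maps completes the proof. □

*Proof of Theorem 3.2.* Work on the event of Lemma C.1, at times up to and including $\min(T,\tau)$. Suppose a quantity $q_t$ obeys
$$q_{t+1}=q_t-\eta_t\mathcal A_tq_t+\eta_te_t-\eta_t\Lambda_t(\hat G_t-G_t),$$
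where $\mathcal A_t$ is linear with norm $O(\kappa)$. Then $q_t'=q_t+N_t$ obeys
$$q'_{t+1}=q'_t-\eta_t\mathcal A_tq'_t+\eta_t\big(e_t+O(\kappa\gamma^4)\big). \tag{5}$$
The same holds for scalar inequalities. We also use the telescoping bound $\sum_t\eta_td\pi_t\le1/c_1$.

**1. The Frobenius norm.** Let $r_t=\|W_t-W^*\|_F^2/d$, which is within a factor 2 of $\|H_t\|_F^2/d$. Let $r^*$ be its maximum over the times considered. Since $W_{t+1}=W_t-\eta_tS\hat G_t$, (2) and (3) give
$$r_{t+1}\le(1-c\eta_t)r_t+C\eta_t(\gamma d\pi_tr^*+\gamma^4)-\eta_t\Lambda_t(\hat G_t-G_t).$$
As $r_0\le4\gamma^4$, (5) yields $r^*\le C\gamma^4+C\gamma r^*$. Hence
$$\|H_t\|_F\le C\gamma^2\sqrt d,\qquad |g_t|\le\sqrt d\,\|H_t\|_F\le C\gamma^2d .$$

**2. The vector $s$.** By (1), Lemma B.2 and Step 1,
$$Gu=ds+gJu+\Gamma u=ds+O(\gamma^2d^{3/2}).$$
Apply (5) to $s_t/\sqrt d$ with $\mathcal A_t=d\Sigma$ and $e_t=O(\gamma^2d)$. The initial value is $O(\gamma^2)$, and each step contracts by $1-\eta_td/2$. So $|s_t|\le C\gamma^2\sqrt d$.

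**3. The potential.** By Lemmas B.2(3) and C.1,
$$g_{t+1}=g_t-\eta_t\langle\Sigma J_t,\hat G_t\rangle+O(\eta_t\gamma^4d).$$
Steps 1 and 2 give $\langle\Sigma J,G\rangle=g\langle J,\Sigma J\rangle+O(\gamma^2d)$. Apply (5) with $\mathcal A_t=\langle J_t,\Sigma J_t\rangle\ge c_1d$ to obtain
$$|g_t|\le C\gamma^2(1+d\pi_t). \tag{6}$$

**4. The spectral norm.** By Step 2, $\|H-HP\|=|s|/\sqrt d=O(\gamma^2)$. Also $u^\top P=0$, $\Sigma=I+O(\gamma^2)$ and $\|\mathcal LX\|\le4\|X\|$. So (1) and Lemma B.3 give
$$\Sigma GP=\big(\mathcal L(HP)\big)P+O(\gamma^2+|g|).$$
Let $Y_t=H_tP+N_t$, so that $Y_tP=Y_t$. By (5) and (6),
$$Y_{t+1}=Y_t-\eta_t(\mathcal LY_t)P+O\big(\eta_t\gamma^2(1+d\pi_t)\big). \tag{7}$$

First consider the diagonal. We have
$$((\mathcal LY)P)_{jj}=(1-m_j^2)Y_{jj}-((\mathcal LY)u)_j/d,$$
and the last term is $O(\|Y\|_F/\sqrt d)=O(\gamma^2)$ by Step 1. Each diagonal entry of (7) thus contracts by $1-\lambda\eta_t$, up to an error of the displayed order. Therefore $\mathrm{Diag}(Y_t)=O(\gamma^2)$.

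It follows that $(\mathcal LY)P=Y+MY^\top MP+O(\gamma^2)$. Since $\|M\|^2\le1-\lambda$,
$$\|Y_{t+1}\|\le(1-\lambda\eta_t)\|Y_t\|+C\eta_t\gamma^2(1+d\pi_t).$$
Hence $\|Y_t\|\le C\gamma^2$, and so $\|V_t-I\|\le C\gamma^2$.

For small $\gamma$, this bound and (6) imply (2) at time $\min(T,\tau)$. Therefore $\tau>T$. □

## D Phase II: One Point Convexity

*Proof of Theorem 3.3.* On $\mathcal R$, (3) gives $\langle G,H\rangle\ge|s|^2+g^2+\frac\lambda4\|H\|_F^2$. Let $R^\circ=s\cdot x+Z$. By parity and Lemma B.2,
$$\mathbb E(R^\circ)^2=|s|^2+g^2+\mathrm{Var}Z\le C\langle G,H\rangle .$$
Also $|R^\circ|\le2\sqrt d\|H\|_F|x|$, and (E2) gives $\mathbb E[|x|^4\mathbb 1_{|x|>2\sqrt d}]\le Cd^2e^{-c\sqrt d}\le C$. Splitting according to whether $|x|\le2\sqrt d$, we obtain
$$\mathbb E\|\hat G\|_F^2\le4d\,\mathbb E[R^2|x|^2]\le Cd^2\big(\langle G,H\rangle+\nu^2\big).$$
The expected change in $\|W-W^*\|_F^2$ is $-2\eta\langle G,H\rangle+\eta^2\mathbb E\|S\hat G\|_F^2$. Since $\eta d^2$ is small, this is at most $-\eta\langle G,H\rangle+C\eta^2\nu^2d^2$. □

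## E Handy Facts

Let $\mathbb E_k$ integrate over $x_k$ alone, and put $\mathsf D_k=\mathrm{Id}-\mathbb E_k$. These are commuting orthogonal projections on $L^2$. The entrywise product is written $\circ$.

**(E1)** The Poincaré inequality tensorizes [18]: $\|\mathsf D_kF\|_2^2\le K\|\partial_kF\|_2^2$ and $\mathrm{Var}F\le K\|\nabla F\|_2^2$. In particular, if $y=A^\top x$ and the $q_i$ are odd and $O(1)$-Lipschitz, then
$$\Big\|\sum_ia_iq_i(y_i)\Big\|_2\le C\|A\|\,|a| .$$
Indeed, the sum has mean zero and gradient $A(a\circ q'(y))$.

**(E2)** A Poincaré inequality implies exponential concentration [18]. Thus $\|F-\mathbb EF\|_q\le Cq$ for all 1-Lipschitz $F$ and $q\ge1$.

**(E3)** (Schur test.) A matrix whose absolute row and column sums are at most $b$ has norm at most $b$. So if $\|A\|,\|B\|=O(\gamma)$, a matrix with entries $O(A_{ij}^2+A_{ji}^2+B_{ij}^2)$ has norm $O(\gamma^2)$.

**(E4)** For a fixed matrix $N$, the matrix $(N_{ij}\mathbb E[X_iY_j])$ has norm at most $\|N\|\max_i\|X_i\|_2\max_j\|Y_j\|_2$. Indeed, its bilinear form is $\mathbb E[(a\circ X)^\top N(b\circ Y)]$.

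**(E5)** ([17, Corollary 1.3].) Suppose a $d_1\times d_2$ matrix martingale starts at zero, has increments of norm at most $b$, and has both predictable quadratic variations of norm at most $v$. Then its norm reaches $a$ with probability at most $(d_1+d_2)\exp(-a^2/(2v+2ab/3))$.

## F A Cumulant Lemma

The variable $\Phi$ below can have standard deviation of order $\gamma^2\sqrt d$. The lemma bounds the correlations we need without the factor $\sqrt d$.

**Lemma F.1.** *Let $\|A\|,\|B\|=O(\gamma)$, $y=A^\top x$ and $z=B^\top x$. Let the $\phi_i$ be even with $\phi_i'',\phi_i'''=O(1)$, and suppose $\Phi=\sum_i\phi_i(y_i)$ has mean zero.*

*(a) If $|w|\le1$ and $q',q''=O(1)$, then $\mathbb E[\Phi\,q(w\cdot x)]=O(\gamma^2)$.*

*(b) Let the $q_j$ be odd with their first four derivatives $O(1)$. For unit vectors $a,b$ and $\Theta=\sum_jb_jq_j(z_j)$, we have $\mathbb E[\Phi\,(a\cdot x)\,\Theta]=O(\gamma^2)$.*

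*Proof.* Write $\mathsf C_kF=\mathbb E_k[x_kF]$ and $\mathsf C_a=\sum_ka_k\mathsf C_k$. Since $\partial_k\Phi=\sum_iA_{ki}\phi_i'(y_i)$, (E1) gives
$$\|\partial_k\Phi\|_2+\|\mathsf D_k\Phi\|_2=O(\gamma^2). \tag{8}$$
We claim also that
$$\|\mathsf C_a\Phi\|_2=O(\gamma^2|a|). \tag{9}$$
The mean of $\mathsf C_a\Phi$ is zero because $\Phi$ is even. Its derivatives are
$$\partial_l\mathsf C_a\Phi=\sum_iA_{li}\,\mathsf C_a\phi_i'(y_i)-a_l\mathsf C_l\partial_l\Phi .$$
Taylor expansion gives $\mathsf C_k\phi_i'(y_i)=A_{ki}\phi_i''(y_i)+O(A_{ki}^2(1+|x_k|))$. Hence
$$\|\mathsf C_a\phi_i'(y_i)\|_2\le C|(A^\top a)_i|+C\sum_k|a_k|A_{ki}^2 .$$
By (E3), the right side has Euclidean norm $O(\gamma|a|)$ as a vector in $i$. With (8) we get $\|\nabla\mathsf C_a\Phi\|_2=O(\gamma^2|a|)$, and (E1) proves (9).

**(a)** Put $Y=q(w\cdot x)$, $Y'=q'(w\cdot x)$ and $\mathsf P_t=\prod_k(\mathbb E_k+e^{-t}\mathsf D_k)$. Since $\frac{d}{dt}\mathsf P_t=-\sum_k\mathsf D_k\mathsf P_t$,
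$$\mathbb E[\Phi Y]=\int_0^\infty\sum_k\mathbb E[\mathsf D_k\Phi\cdot\mathsf P_t\mathsf D_kY]\,dt .$$
Taylor expansion gives $\mathsf D_kY=w_kx_k\mathbb E_kY'+r_k$, where $\mathbb E_kr_k=0$ and $\|r_k\|_2=O(w_k^2)$. We have
$$\|\mathsf P_tr_k\|_2\le e^{-t}\|r_k\|_2,\qquad \mathsf P_t(x_k\mathbb E_kY')=e^{-t}x_k\mathbb E_k\mathsf P_tY'.$$
By (8), the integrand is $e^{-t}\big(\mathbb E[\mathsf C_w\Phi\cdot\mathsf P_tY']+O(\gamma^2)\big)$. Now apply (9).

**(b)** Splitting both $\Phi$ and $\Theta$ by $\mathrm{Id}=\mathbb E_k+\mathsf D_k$ gives
$$\mathbb E[\Phi(a\cdot x)\Theta]=\mathbb E[\Theta\,\mathsf C_a\Phi]+\sum_ka_k\mathbb E[x_k\mathsf D_k\Phi\,\mathsf D_k\Theta]+\mathbb E[\Phi\,\mathsf C_a\Theta].$$
The first term is $O(\gamma^3)$ by (9) and (E1). For the second, expand
$$\mathsf D_k\Theta=x_k\mathbb E_k\partial_k\Theta+O\Big((1+x_k^2)\sum_j|b_j|B_{kj}^2\Big).$$
Since $|\nabla\Theta|=O(\gamma)$, (E3) gives $\sum_k\|x_k\mathsf D_k\Theta\|_2^2=O(\gamma^2)$. By (8) and Cauchy–Schwarz, the second term is $O(\gamma^3)$.

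For the third, note that
$$\big|\mathbb E[x_kh(t+\beta x_k)-\beta h'(t+\beta x_k)]\big|\le C\beta^2\sup|h''| .$$
Applying this to $h=q_j,q_j',q_j''$ shows that
$$\mathsf C_kq_j(z_j)=B_{kj}\mathbb E_kq_j'(z_j)+B_{kj}^2\,e_{kj}(z_j-B_{kj}x_k),$$
for functions with $e_{kj},e_{kj}',e_{kj}''=O(1)$. By (8), $\mathbb E[\Phi\,\mathsf D_kq_j'(z_j)]=O(\gamma^2|B_{kj}|)$. Part (a), applied to $q_j'$ and $e_{kj}$, now gives
$$|\mathbb E[\Phi\,\mathsf C_aq_j(z_j)]|\le C\gamma^2\Big(|(B^\top a)_j|+\sum_k|a_k|B_{kj}^2\Big).$$
Multiply by $|b_j|$, sum over $j$, and use (E3). □

## G Proofs for Section B

Write $U=(I+A)\mathrm{Diag}(U)$ and $V=(I+B)\mathrm{Diag}(V)$. Then $A,B$ have zero diagonal and norm $O(\gamma)$, and $A=\mathrm{Off}(U)+O(\gamma^2)$. Put $y=A^\top x$ and $z=B^\top x$, so that $y_j$ and $z_j$ do not involve $x_j$. With $\mu_i=\mathbb E|x_i+y_i|$, set
$$\psi_i=U_{ii}(|x_i+y_i|-\mu_i),\qquad \sigma_j=\mathrm{sign}(x_j+z_j).$$
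Then $F_U-\mathbb EF_U=\sum_i\psi_i$ and $\sigma_V=(\sigma_j)_j$. For $r=0,1,2$, define
$$\phi_{i,r}(t)=U_{ii}\,\mathbb E[x_i^r(|x_i+t|-\mu_i)],\qquad \chi_{j,r}(t)=\mathbb E[x_j^r\,\mathrm{sign}(x_j+t)].$$
We have $\phi_{i,r}'=U_{ii}\chi_{i,r}$ and $\chi_{j,r}'(t)=2(-t)^rp_j(t)$. Consequently:

- $\chi_{j,r}$ and its first four derivatives are $O(1)$.
- $\chi_{j,0}$, $\phi_{i,0}'$ and $\phi_{i,1}$ are odd and $O(1)$-Lipschitz.
- $\mu_i=m_i+O(\gamma^2)$.
- $\phi_{i,0}$ is even, $\phi_{i,0}(t)=O(t^2+\gamma^2)$, and $\mathbb E\phi_{i,0}(y_i)=0$.

### G.1 Proof for Lemma B.1

Let $L_j=b_j+(N^\top x)_j$, $n_j^2=b_j^2+|Ne_j|^2$, $\xi_j=\sigma_j-\mathrm{sign}(x_j)$ and $X_j=\xi_jL_j$. Note that $|\xi_j|\le2\cdot\mathbb 1\{|x_j|\le|z_j|\}$. We bound the variances of $\sum_j\mathbb E_jX_j$ and $\sum_j\mathsf D_jX_j$ separately.

We have $\mathbb E_jX_j=\chi_{j,0}(z_j)\mathbb E_jL_j+N_{jj}(\chi_{j,1}(z_j)-m_j)$. So the first sum has gradient
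$$\mathrm{Off}(N)\big(\chi_{j,0}(z_j)\big)_j+B\big(\chi_{j,0}'(z_j)\mathbb E_jL_j+N_{jj}\chi_{j,1}'(z_j)\big)_j .$$
Apply (E1) to each row of the first term, and $\|B\|=O(\gamma)$ to the second. The squared $L^2$ norm of the gradient is $O(\gamma^2\sum_jn_j^2)$, and hence so is the variance.

For the second sum, integrating over $|x_j|\le|z_j|$ gives $\|\mathsf D_jX_j\|_2^2\le\|X_j\|_2^2\le C\gamma n_j^2$. It remains to bound the cross terms.

Fix $i\ne j$. A superscript $\circ$ means that $x_j$ is set to zero in a quantity indexed by $i$, and vice versa. Since $\mathsf D_iX_i^\circ$ does not involve $x_j$, it is orthogonal to the range of $\mathsf D_j$. The same holds with $i,j$ exchanged, so
$$\mathbb E[\mathsf D_iX_i\,\mathsf D_jX_j]=\mathbb E[\mathsf D_i(X_i-X_i^\circ)\,\mathsf D_j(X_j-X_j^\circ)].$$
With $\mathcal S_i=\{|x_i+z_i^\circ|\le|B_{ji}x_j|\}$, we have
$$|X_i-X_i^\circ|\le|N_{ji}x_j\xi_i|+2|L_i^\circ|\mathbb 1_{\mathcal S_i}.$$
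Choose a function $\varrho\ge1$ of the other $d-2$ coordinates, with $\|\varrho\|_4=O(1)$, such that $|z_k^\circ|\le\varrho$ and $|L_k^\circ|\le n_k(\varrho+|x_k|)$ for $k=i,j$. Then $|\mathsf D_i(X_i-X_i^\circ)|\le I_i+I_i'$, where
$$I_i=|N_{ji}x_j|(|\xi_i|+\mathbb E_i|\xi_i|),\qquad I_i'=Cn_i\varrho\big((1+|x_i|)\mathbb 1_{\mathcal S_i}+|B_{ji}x_j|\big).$$

We use three observations. First, $\|I_i\|_2\le C\sqrt\gamma|N_{ji}|$ and $I_i\le4|N_{ji}x_j|$. Second, $(1+|t|)^2p_i(t)$ is bounded, so $\mathbb E_i[(1+|x_i|)^2\mathbb 1_{\mathcal S_i}]\le C|B_{ji}x_j|$. Third, on $\mathcal S_i\cap\mathcal S_j$ we have $|x_i|,|x_j|\le2\varrho$, so this set has area at most $C\varrho^2|B_{ij}B_{ji}|$ in the $(x_i,x_j)$ plane. Together they give
$$|\mathbb E[\mathsf D_iX_i\,\mathsf D_jX_j]|\le C\big(\gamma|N_{ij}N_{ji}|+n_j|N_{ji}B_{ij}|+n_i|N_{ij}B_{ji}|+n_in_j|B_{ij}B_{ji}|\big).$$
Since $\sum_{i,j}n_j^2B_{ij}^2\le C\gamma^2\sum_jn_j^2$, Cauchy–Schwarz bounds the sum over $i\ne j$ by $C\gamma\sum_jn_j^2$. □

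### G.2 Proof for Lemma B.2

**1.** The variable $b\cdot\sigma_V$ is centered and $\mathrm{Var}(b\cdot\sigma_I)=|b|^2$, so Lemma B.1 gives the first claim. The second follows from $a^\top Jb=\mathbb E[(a\cdot x)(b\cdot\sigma_V)]$. The third follows from $J_{jj}=\mathbb E\chi_{j,1}(z_j)=m_j+O(\gamma)$.

**2.** For $k\ne j$, the variable $x_k\,\mathrm{sign}(x_j)$ has variance 1 and covariance $m_km_j$ with $x_j\,\mathrm{sign}(x_k)$. For $k=j$ its variance is $1-m_j^2$. All other covariances among these variables vanish by independence and symmetry. Hence
$$\mathrm{Cov}(x^\top H\sigma_I,\,x^\top N\sigma_I)=\langle\mathcal LH,N\rangle,\qquad \lambda\|H\|_F^2\le\langle\mathcal LH,H\rangle\le2\|H\|_F^2 .$$
Now $Z=\int_0^1x^\top H\sigma_{U+\theta H}\,d\theta$, and $\mathcal B$ is convex. Lemma B.1 gives $\mathrm{Var}Z\le C\|H\|_F^2$ and
$$\langle\Gamma,N\rangle=\mathrm{Cov}(Z,x^\top N\sigma_V)=\langle\mathcal LH,N\rangle+O(\sqrt\gamma\,\|H\|_F\|N\|_F).$$
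Take $N=\Gamma$ and then $N=H$.

**3.** Let $v,h$ be the $j$-th columns of $V,\Delta$. Their contribution to the remainder is at most $2\mathbb E[|h\cdot x|\,\mathbb 1\{|v\cdot x|\le|h\cdot x|\}]$. If $|h|\ge1/4$, this is at most $8|h|^2$.

Otherwise, put $h'=h-(\Delta_{jj}/V_{jj})v$. This vector has $j$-th entry zero and norm $O(|h|)$. Since $|\Delta_{jj}/V_{jj}|\le1/2$, the event in the indicator implies $|v\cdot x|\le|h\cdot x|\le2|h'\cdot x|$. Integrating over $x_j$ first gives the bound $C\,\mathbb E(h'\cdot x)^2=O(|h|^2)$. □

### G.3 Smoothing a pair of neurons

Fix $i\ne j$. Put $\alpha=A_{ji}$, $\beta=B_{ij}$ and $\omega_{ij}=\alpha^2+\beta^2$. The row and column sums of $(\omega_{ij})$ are $O(\gamma^2)$. The variables $y^\circ=y_i-\alpha x_j$ and $z^\circ=z_j-\beta x_i$ involve neither $x_i$ nor $x_j$. For $(r,r')\in\{(0,0),(1,0),(0,1)\}$, define
$$Q_{ij}^{rr'}=\phi_{i,r}(y_i)\chi_{j,r'}(z_j)+\alpha\,\phi_{i,r}'(y_i)\chi_{j,r'+1}(z_j)+\beta\,\phi_{i,r+1}(y_i)\chi_{j,r'}'(z_j).$$

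**Lemma G.1.** *We have $\mathbb E_i\mathbb E_j[x_i^rx_j^{r'}\psi_i\sigma_j-Q_{ij}^{rr'}]=\rho_{ij}^{rr'}(y^\circ,z^\circ)$, for a function satisfying*
$$|\rho_{ij}^{rr'}|+|\nabla\rho_{ij}^{rr'}|\le C\omega_{ij}(1+|y^\circ|).$$

*Proof.* Regard the two conditional expectations as functions of $(\alpha,\beta,y^\circ,z^\circ)$, holding $U_{ii}$ and $\mu_i$ fixed. In the first, substitute $t=x_i+\alpha x_j$ and $t'=x_j+\beta x_i$ to get
$$U_{ii}\iint(|t+y^\circ|-\mu_i)\,\mathrm{sign}(t'+z^\circ)\,\Omega(t,t')\,dt\,dt',\qquad \Omega=\frac{x_i^rx_j^{r'}p_i(x_i)p_j(x_j)}{1-\alpha\beta}.$$
By Assumption 2.1, the derivatives of $\Omega$ of order at most two in $(\alpha,\beta)$ are $O((1+|t|+|t'|)^{-7})$. Differentiating in $y^\circ$ replaces the first factor by a sign. Differentiating in $z^\circ$ gives twice the integral along $t'=-z^\circ$. So the second $(\alpha,\beta)$-derivatives of this expectation, and their gradients in $(y^\circ,z^\circ)$, are $O(1+|y^\circ|)$. The same holds for $\mathbb E_i\mathbb E_jQ_{ij}^{rr'}$, by the bounds on $\phi$ and $\chi$.

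Setting $\beta=0$ and then $\alpha=0$, and using $\mathbb Ex_k=0$, we see that both functions have the same first-order Taylor polynomial at $\alpha=\beta=0$:
$$\phi_{i,r}(y^\circ)\chi_{j,r'}(z^\circ)+\alpha\,\phi'_{i,r}(y^\circ)\chi_{j,r'+1}(z^\circ)+\beta\,\phi_{i,r+1}(y^\circ)\chi'_{j,r'}(z^\circ).$$
Taylor's theorem, applied to their difference and to its gradient, proves the lemma. □

### G.4 Proof for Lemma B.3

We show that, for a matrix $\Psi(V)$ not depending on $U$,
$$\mathbb E[(F_U-\mathbb EF_U)\,x\sigma_V^\top]=\mathcal LU+\Psi(V)+O(\gamma^2). \tag{10}$$
Subtracting (10) from its instance with $U=V$ proves the lemma.

The $(k,j)$ entry on the left is $\sum_i\mathbb E[\psi_ix_k\sigma_j]$. We divide the triples $(i,j,k)$ into four classes. Below, $\phi_{i,r}$ and its derivatives are evaluated at $y_i$, and $\chi_{j,r}$ and its derivatives at $z_j$. Put
$$\Phi=\sum_i\phi_{i,0},\qquad \Phi^A_j=\sum_iA_{ji}\phi_{i,0}',\qquad \Phi^B_j=\sum_iB_{ij}\phi_{i,1}.$$
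Lemma F.1 applies to $\Phi$, and (E1) gives
$$\|\Phi_j^A\|_2+\|\Phi_j^B\|_2=O(\gamma^2). \tag{11}$$

**1. The terms $i=j$.** Suppose first that $k=j$. Replacing $x_j\sigma_j$ by $|x_j|$ costs $O(\gamma^2)$, since they differ by at most $2|z_j|\mathbb 1\{|x_j|\le|z_j|\}$. Also $\mathbb E[|x_j||x_j+t|]=1+O(t^2)$. So the entry is $U_{jj}(1-m_j^2)+O(\gamma^2)$.

For $k\ne j$, the entry is $U_{jj}\mathbb E[x_k\Xi(y_j,z_j)]$, where
$$\Xi(t,t')=\mathbb E[(|x_j+t|-\mu_j)\,\mathrm{sign}(x_j+t')].$$
Its partial derivatives are
$$\partial_1\Xi=1-2\Big|\int_t^{t'}p_j\Big|,\qquad \partial_2\Xi=2p_j(t')(|t-t'|-\mu_j).$$
Both are locally Lipschitz with constant $O(1+|t|)$. Expansion in $x_k$ gives
$$\mathbb E[x_k\Xi]=A_{kj}\mathbb E\partial_1\Xi+B_{kj}\mathbb E\partial_2\Xi+O(A_{kj}^2+B_{kj}^2).$$
The two expectations on the right do not depend on $k$. They equal $1+O(\gamma)$ and $-2p_j(0)m_j+O(\gamma)$. By (E3), this class contributes
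$$(I-M^2)\mathrm{Diag}(U)+A-B\,\mathrm{diag}(2p_j(0)m_j)+O(\gamma^2).$$

**2. The terms $k=i\ne j$.** By Lemma G.1, the $(i,j)$ entry is
$$\mathbb E[\phi_{i,1}\chi_{j,0}]+A_{ji}\mathbb E[\phi_{i,1}'\chi_{j,1}]+B_{ij}\mathbb E[\phi_{i,2}\chi_{j,0}']+O(\omega_{ij}).$$
The full matrix $(\mathbb E[\phi_{i,1}\chi_{j,0}])$ has norm $O(\gamma^2)$ by (E1) and Cauchy–Schwarz. Hence so does its off-diagonal part. Up to errors $O(\gamma)$ in $L^2$, the variables $\phi_{i,1}',\chi_{j,1},\phi_{i,2},\chi_{j,0}'$ equal the constants $m_i$, $m_j$, $\mathbb E|x_i|^3-m_i$, $2p_j(0)$. By (E3) and (E4), this class contributes
$$MA^\top M+\mathrm{diag}(\mathbb E|x_i|^3-m_i)\,B\,\mathrm{diag}(2p_j(0))+O(\gamma^2).$$

**3. The terms $k=j\ne i$.** These form a diagonal matrix. By Lemma G.1, its $j$-th entry is
$$\mathbb E\big[(\Phi-\phi_{j,0})\chi_{j,1}+\Phi^A_j\chi_{j,2}+\Phi^B_j\chi_{j,1}'\big]+O(\gamma^2).$$
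This is $O(\gamma^2)$ by Lemma F.1(a), (11), and $\|\phi_{j,0}\|_2=O(\gamma^2)$.

**4. The terms with $i,j,k$ distinct.** Test the matrix against unit vectors $a,b$, and write $Q_{ij}=Q_{ij}^{00}$ and $\rho_{ij}=\rho_{ij}^{00}$. Since $\rho_{ij}$ does not involve $x_i$ or $x_j$, Lemma G.1 expresses the result as
$$\mathbb E\Big[(a\cdot x)\sum_{i\ne j}b_jQ_{ij}\Big]+\mathbb E\Big[(a\cdot x)\sum_{i\ne j}b_j\rho_{ij}\Big]-\sum_{i\ne j}b_j\mathbb E[(a_ix_i+a_jx_j)Q_{ij}]. \tag{12}$$
We show that each term is $O(\gamma^2)$. By (E1), $|\mathbb E[(a\cdot x)F]|\le C\|\nabla F\|_2$ for any $F$.

*First term of (12).* We have
$$\sum_{i\ne j}b_jQ_{ij}=\Phi\sum_jb_j\chi_{j,0}-\sum_jb_j\phi_{j,0}\chi_{j,0}+\sum_jb_j\Phi^A_j\chi_{j,1}+\sum_jb_j\Phi^B_j\chi_{j,0}' .$$
Lemma F.1(b) handles the first summand. The second has gradient $A(b_j\phi'_{j,0}\chi_{j,0})_j+B(b_j\phi_{j,0}\chi_{j,0}')_j$. Its $L^2$ norm is $O(\gamma^2)$, because $\|\phi_{j,0}'\|_2+\|\phi_{j,0}\|_2=O(\gamma)$. The third has gradient
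$$B\big(b_j\Phi_j^A\chi_{j,1}'\big)_j+A\Big((\phi_{i,0}'')_i\circ A^\top(b_j\chi_{j,1})_j\Big),$$
and the fourth has gradient
$$B\big(b_j\Phi_j^B\chi_{j,0}''\big)_j+A\Big((\phi_{i,1}')_i\circ B\,(b_j\chi'_{j,0})_j\Big).$$
Both have $L^2$ norm $O(\gamma^2)$, by (11) and $\|A\|,\|B\|=O(\gamma)$.

*Second term of (12).* The gradient of the inner sum is
$$\sum_{i\ne j}b_j\big[\partial_1\rho_{ij}\,(Ae_i-A_{ji}e_j)+\partial_2\rho_{ij}\,(Be_j-B_{ij}e_i)\big].$$
Each of its four pieces is $A$, $B$ or $I$ applied to a random vector. By Lemma G.1, that vector has either $i$-th entry of $L^2$ norm $O(\sum_j\omega_{ij}|b_j|)$, or $j$-th entry of $L^2$ norm $O(|b_j|\sum_i\omega_{ij})$. By (E3), the gradient has $L^2$ norm $O(\gamma^2)$.

*Third term of (12).* In $Q_{ij}$, the coordinate $x_i$ enters only through $z_j$, and $x_j$ only through $y_i$. Taylor expansion gives
$$\mathbb E[x_iQ_{ij}]=B_{ij}\mathbb E[\phi_{i,0}\chi_{j,0}']+O(\omega_{ij}),\qquad \mathbb E[x_jQ_{ij}]=A_{ji}\mathbb E[\phi_{i,0}'\chi_{j,0}]+O(\omega_{ij}).$$
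The first array has norm $O(\gamma^2)$ by (E3) and (E4). The second, summed over $i$, equals $\mathbb E[\Phi_j^A\chi_{j,0}]+O(\gamma^2)=O(\gamma^2)$ by (11). Since $\sum_j|a_jb_j|\le1$, the third term is $O(\gamma^2)$.

Adding the four classes, the part that depends on $U$ is
$$(I-M^2)\mathrm{Diag}(U)+A+MA^\top M+O(\gamma^2)=\mathcal LU+O(\gamma^2).$$
The remaining terms depend only on $B$, and we collect them into $\Psi(V)$. This proves (10). □

## H Proof for Proposition 3.4

Constants in this section may depend on $\gamma_0$.

**(a)** Draw $W^*$ uniformly from the Frobenius ball of radius $r=cd^{-4}\le\gamma_0$ about zero. For each sample and coordinate, $\Pr(|x_i|\le r|x|)\le Cr\sqrt d$. There are fewer than $d^3$ such pairs. So with probability at least $0.9$, the activation patterns on all samples are constant over the ball.

In that case the labels are affine functions of $W^*$. As $n<d^2$, they are constant along some direction $\Delta$ with $\|\Delta\|_F=1$, determined by the inputs. The reflection $W^*\mapsto W^*-2\langle W^*,\Delta\rangle\Delta$ preserves both the prior and the labels. So the error is at least $|\langle W^*,\Delta\rangle|$ with conditional probability at least $1/2$.

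This inner product has density $O(d/r)$. Its absolute value therefore exceeds a constant times $r/d$ with probability at least $0.9$. The overall probability is at least $0.9\cdot0.4>1/3$, and some fixed $W^*$ attains it.

**(b)** We use Assouad's argument. Give $W^*$ independent uniform entries $\pm a$, where $a=c\min(d^{-1/2},\nu n^{-1/2})$. Flipping the $(k,j)$ entry changes $f$ by at most $2a|x_k|$. So the two laws of the data have Kullback–Leibler divergence at most $2na^2/\nu^2\le1/2$, and total variation distance at most $1/2$. Each entry thus has Bayes risk at least $a^2/4$.

Clip the entries of the estimator to $[-a,a]$. This does not increase the loss, and bounds it by $4d^2a^2$. The standard bound $\mathbb E\|W^*\|\le Ca\sqrt d$ gives $\Pr(\|W^*\|>\gamma_0)\le1/32$ for small $c$. The teachers with $\|W^*\|\le\gamma_0$ therefore contribute at least $d^2a^2/8$ to the Bayes risk, and one of them has at least this risk. □
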